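\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dx}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Exact Recovery from Wigner D-Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Filbir and Schr\"oder: a linear combination of Dirac measures on $SO(3)$ whose support is $\frac{36}{N+1}$-separated is the only measure of least \emph{total variation} with its \emph{Wigner D-moments} up to degree $N$.

The dual certificate is an explicit expression in Lagrange polynomials of degree $\lfloor N/4\rfloor$. Its bound follows from a \emph{sum of squares} identity and one $L^2$ inequality of Ingham type. The proof covers complex coefficients and all $N\geq 1$, and a small modification lowers the constant to $33$.
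\end{abstract}

\section{Introduction}
Distributions of orientations, such as those of texture analysis or molecular docking, are measures on the rotation group $SO(3)$. Their Fourier coefficients are their moments with respect to the \emph{Wigner D-functions}, see \cite{CK}. The problem of exact recovery asks when a finitely supported measure can be singled out from its low degree moments by minimizing the total variation.

The standard tool for this question is a \emph{dual certificate}, a polynomial that takes prescribed signs on the support and has modulus less than one at all other points, see de~Castro and Gamboa \cite{CG} and Cand\`es and Fernandez-Granda \cite{CF}. In \cite{CF} it is obtained for separated points on the torus by Hermite interpolation with a rapidly decaying kernel. This method was taken to the sphere in \cite{BDF,FSV}, and to $SO(3)$ by Filbir and Schr\"oder \cite{FS}, see also \cite{Sch}. They prove that a separation of $\frac{36}{N+1}$ suffices for moments up to degree $N\geq 20$. Their proof rests on explicit decay estimates for a spline-filtered kernel and its derivatives up to third order, packing bounds, the inversion of a $4\times 4$ block matrix, and separate estimates near the support and away from it.

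For \emph{nonnegative} measures there is an easier way. Kunis, M\"oller and von der Ohe \cite{KMO} obtain a sum of squares certificate on the sphere from the solvability of Lagrange interpolation and the addition theorem. That certificate equals $+1$ on the whole support, so it does not treat mixed signs.

In this paper we show that Lagrange interpolation is enough for arbitrary signs. Let $\ell_1,\dots,\ell_M$ be real Lagrange polynomials for the support, and let $S=\sum_j\ell_j^2$. If $S\le 2$, then the polynomials $\ell_j^2(2-S)$ are nonnegative, still have the Lagrange property, and add up to $1-(1-S)^2\leq 1$. Every combination of them with unimodular coefficients is therefore bounded by one. The bound on $S$ in turn comes from projecting disjointly supported bump functions onto the polynomials. No decay estimate, packing bound, interpolation of derivatives or Hessian is needed, and the numerical content of the proof is the inequality $2\pi/9<7/10$.

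Two of the ideas are borrowed. Deriving a lower $L^2$ bound at separated points from the first Dirichlet eigenfunction of a ball is Ingham's method \cite{Ing} in its multivariate form \cite{KL,OU}. The version closest to ours is that of Marzo and Pridhnani \cite{MP} on the sphere; for stability of interpolation on $SO(3)$ by other means see \cite{GK}. Sums of squared Lagrange polynomials were studied by Fej\'er \cite{Fej}, and squaring is a known way of passing from $\ell^2$ to $\ell^1$ bounds for interpolating functions, see \cite[Ch.~VII, \S 2]{Gar}. Our contribution is the correction by the factor $2-S$, which turns these tools into a certificate for all signs. We are not aware of an earlier use of it for this purpose.

Section \ref{sec:rec} fixes notation, states the theorem and reduces it to the existence of a certificate. Section \ref{sec:bump} introduces the bump function. Section \ref{sec:cert} constructs the certificate and completes the proof, and Section \ref{sec:concl} contains closing comments.

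\section{Rotation Group and Exact Recovery}\label{sec:rec}
We first list the textbook facts that will be used, see e.g.\ \cite{CK,Far}, and then formulate the recovery problem.

\subsection{Analysis on $SO(3)$}
Let $\omega(x)\in[0,\pi]$ be the rotation angle of $x\in SO(3)$, so that $\operatorname{tr}x=1+2\cos\omega(x)$. Then $d(x,y)=\omega(y^{-1}x)$ is the geodesic distance of a bi-invariant Riemannian metric, whose gradient and Laplace operator we denote by $\nabla$ and $\Delta$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of the normalized Haar measure $\lambda$, and $|\cdot|$ for Euclidean norms. Radial functions are integrated by Weyl's formula
\begin{equation}\label{eq:weyl}
\int_{SO(3)}F(d(x,y))\dx\lambda(y)=\frac{2}{\pi}\int_0^\pi F(t)\sin^2(t/2)\dx t .
\end{equation}

The Wigner D-functions $D^l_{k,m}$, $-l\le k,m\le l$, are the matrix coefficients of the irreducible representation of dimension $2l+1$, $l=0,1,2,\dots$. They form an orthogonal basis of $L^2(SO(3))$ and satisfy $-\Delta D^l_{k,m}=l(l+1)D^l_{k,m}$. The elements of
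\[
\Pi_n=\operatorname{span}\{D^l_{k,m}: l\leq n\}
\]
are called \emph{polynomials} of degree at most $n$. The space $\Pi_n$ is invariant under left and right translations and under complex conjugation. In particular, the orthogonal projection $P_n$ onto $\Pi_n$ maps real functions to real functions. By the Clebsch--Gordan decomposition,
\begin{equation}\label{eq:prod}
\Pi_n\cdot\Pi_m\subseteq\Pi_{n+m}.
\end{equation}
Since $\Pi_1$ is spanned by the constants and the entries of the matrix $x$, it contains, for each $y\in SO(3)$, the function
\begin{equation}\label{eq:h}
h_y(x)=\frac{3-\operatorname{tr}(y^{-1}x)}{4}=\sin^2\frac{d(x,y)}{2}.
\end{equation}
This function takes values in $[0,1]$ and vanishes only at $y$.

Finally, let $f$ be Lipschitz, hence in the Sobolev space $H^1$, and let $f_l$ be its component of degree $l$. Then $\|\nabla f\|^2=\sum_l l(l+1)\|f_l\|^2$, and keeping the terms with $l\geq n+1$ gives
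\begin{equation}\label{eq:tail}
\|f-P_nf\|\leq\frac{\|\nabla f\|}{n+1}.
\end{equation}

\subsection{Exact Recovery from Wigner D-Moments}
Let $\mathcal C=\{x_1,\dots,x_M\}$ be a set of $M\geq 1$ points of $SO(3)$. Its \emph{separation distance} is $\rho(\mathcal C)=\min_{i\neq j}d(x_i,x_j)$, with $\rho(\mathcal C)=\infty$ if $M=1$. The measure to be recovered is
\[
\mu^*=\sum_{j=1}^Mc_j\delta_{x_j},\qquad c_j\in\C .
\]
For a complex Borel measure $\mu$ we write $\|\mu\|_{TV}=|\mu|(SO(3))$.

\begin{theorem}\label{thm:main}
Let $N\geq 1$ and $\rho(\mathcal C)\geq\frac{36}{N+1}$. Then, among all complex Borel measures $\mu$ on $SO(3)$, the problem
\begin{equation}\label{eq:tv}
\min\|\mu\|_{TV}\quad\text{subject to}\quad \int D^l_{k,m}\dx\mu=\int D^l_{k,m}\dx\mu^*,\quad |k|,|m|\leq l\leq N,
\end{equation}
has $\mu^*$ as its only solution.
\end{theorem}

If the $c_j$ are real, then $\mu^*$ is in particular the only minimizer among signed measures. For $N\geq20$ this is \cite[Theorem 1]{FS}.

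We use the duality argument of \cite{CG,CF} in a form that treats all sign patterns together.

\begin{theorem}\label{thm:dual}
Suppose that $p_1,\dots,p_M\in\Pi_N$ satisfy
\begin{equation}\label{eq:cert}
p_j(x_i)=\delta_{ij}\quad\text{for all } i,j,\qquad\sum_{j=1}^M|p_j(x)|<1\quad\text{for all }x\notin\mathcal C .
\end{equation}
Then $\mu^*$ is the only solution of \eqref{eq:tv}.
\end{theorem}

\begin{proof}
If $\mu$ satisfies the constraints, then $\int p_j\dx\mu=\int p_j\dx\mu^*=c_j$. Hence
\[
\|\mu^*\|_{TV}=\sum_j|c_j|\leq\int\sum_j|p_j|\dx|\mu|\leq\|\mu\|_{TV},
\]
so $\mu^*$ is a minimizer. If equality holds, then $|\mu|(SO(3)\setminus\mathcal C)=0$ by \eqref{eq:cert}. In that case $\mu(\{x_j\})=\int p_j\dx\mu=c_j$ for every $j$, and $\mu=\mu^*$.
\end{proof}

Under \eqref{eq:cert}, the polynomial $q=\sum_ju_jp_j$ is a dual certificate in the usual sense for every choice of $u_j$ with $|u_j|=1$. It remains to find the $p_j$.

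\section{A Localized Function}\label{sec:bump}
The only special function we need is the first Dirichlet eigenfunction of the open ball $B(x,r)$, which on $SO(3)$ is a quotient of two sines. For $0<r<\pi$ put
\[
\varphi_x(y)=F(d(x,y)),\qquad
F(t)=\begin{cases}\kappa\,\dfrac{\sin(\pi t/r)}{\sin(t/2)},&0\leq t\leq r,\\[2mm] 0,&r\leq t\leq\pi,\end{cases}
\]
where $F(0)$ is defined by continuity and $\kappa>0$ is chosen so that $\|\varphi_x\|=1$. By \eqref{eq:weyl}, $\kappa$ does not depend on $x$.

\begin{lemma}\label{lem:bump}
The function $\varphi_x$ is Lipschitz, vanishes outside $B(x,r)$, and satisfies $\|\nabla\varphi_x\|\leq\pi/r$.
\end{lemma}

\begin{proof}
The first two claims hold because $F$ is smooth on $[0,r]$ and $F(r)=0$. On $[0,r]$ write $F=u/s$ with $u=\kappa\sin(\pi t/r)$ and $s=\sin(t/2)$. Then
\[
(s^2F')'=(u's-us')'=u''s-us''=-\Big(\frac{\pi^2}{r^2}-\frac14\Big)s^2F .
\]
We have $|\nabla\varphi_x|=|F'(d(x,\cdot))|$ almost everywhere. Since $s(0)=F(r)=0$, formula \eqref{eq:weyl} and an integration by parts give
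\[
\|\nabla\varphi_x\|^2=\frac2\pi\int_0^r(F')^2s^2\dx t=\Big(\frac{\pi^2}{r^2}-\frac14\Big)\frac2\pi\int_0^rF^2s^2\dx t=\frac{\pi^2}{r^2}-\frac14 .\qedhere
\]
\end{proof}

\section{Construction of the Dual Certificate}\label{sec:cert}
We first solve the Lagrange interpolation problem in $\Pi_n$ with a bound on the sum of squares. We then pass to polynomials in $\Pi_{4n}$ that satisfy \eqref{eq:cert}.

\subsection{Solution of the Lagrange Interpolation Problem}

\begin{lemma}\label{lem:lagrange}
Let $0<r<\pi$, $\rho(\mathcal C)\geq2r$ and $\eta:=\frac{\pi}{(n+1)r}<1$. Then there are real $\ell_1,\dots,\ell_M\in\Pi_n$ with
\[
\ell_j(x_i)=\delta_{ij}\qquad\text{and}\qquad\sum_{j=1}^M\ell_j(x)^2\leq\frac1{1-\eta^2}\quad\text{for all }x\in SO(3).
\]
\end{lemma}

\begin{proof}
All function spaces in this proof are real. For $a\in\R^M$ let $f=\sum_ja_j\varphi_{x_j}$, and define a linear map $V:\R^M\to\Pi_n$ by $Va=P_nf$. The balls $B(x_j,r)$ are disjoint, so $\|f\|=|a|$ and, by Lemma \ref{lem:bump}, $\|\nabla f\|\leq\frac\pi r|a|$. Now \eqref{eq:tail} yields
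\[
\|Va\|^2=\|f\|^2-\|f-P_nf\|^2\geq(1-\eta^2)|a|^2 .
\]
In particular $V$ is injective. Let $W:L^2(SO(3))\to\R^M$ be the orthogonal projection onto the range of $V$, followed by $V^{-1}$. Then $WV=I$ and $\|W\|^2\leq(1-\eta^2)^{-1}$. Moreover $W=WP_n$, because the range of $V$ lies in $\Pi_n$. Define
\[
(\ell_1(x),\dots,\ell_M(x))^T=W\varphi_x .
\]
The bound on $\sum_j\ell_j(x)^2$ follows from $\|\varphi_x\|=1$. With $e_i$ the $i$-th unit vector, we have $W\varphi_{x_i}=WP_n\varphi_{x_i}=WVe_i=e_i$, which is the interpolation property.

Finally, the $j$-th coordinate of $W$ has the form $\langle\cdot,w_j\rangle$ with $w_j\in\Pi_n$, again because $W=WP_n$. Substituting $y=xz$, we get
\[
\ell_j(x)=\int F(d(x,y))\,w_j(y)\dx\lambda(y)=\int F(\omega(z))\,w_j(xz)\dx\lambda(z).
\]
Each translate $x\mapsto w_j(xz)$ lies in the finite-dimensional space $\Pi_n$, and therefore so does $\ell_j$.
\end{proof}

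\subsection{Bound for the Certificate}
With $S=\sum_j\ell_j^2$, the quotients $\ell_j^2/S$ form a partition of unity where they are defined, but they need not be polynomials. We replace $1/S$ by its tangent $2-S$ at $S=1$, as in Newton's iteration for the reciprocal. A small multiple of the function \eqref{eq:h} makes the resulting inequality strict.

\begin{lemma}\label{lem:cert}
Let $n\geq1$, and let $\ell_1,\dots,\ell_M\in\Pi_n$ be real with $\ell_j(x_i)=\delta_{ij}$. Suppose that $S=\sum_j\ell_j^2\leq2-\varepsilon$ on $SO(3)$ for some $\varepsilon>0$. Then the functions
\begin{equation}\label{eq:p}
p_j=\ell_j^2\,\big(2-S-\varepsilon h_{x_j}\big),\qquad j=1,\dots,M,
\end{equation}
belong to $\Pi_{4n}$ and satisfy \eqref{eq:cert}.
\end{lemma}

\begin{proof}
By \eqref{eq:prod} both factors lie in $\Pi_{2n}$, so $p_j\in\Pi_{4n}$. From $S(x_j)=1$ and $h_{x_j}(x_j)=0$ we get $p_j(x_i)=\delta_{ij}$. From $S\leq 2-\varepsilon$ and $h_{x_j}\leq1$ we get $p_j\geq0$. Summing \eqref{eq:p} over $j$ therefore gives
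\begin{equation}\label{eq:sos}
1-\sum_j|p_j|=(1-S)^2+\varepsilon\sum_jh_{x_j}\ell_j^2 .
\end{equation}
Let $x\notin\mathcal C$, so that $h_{x_j}(x)>0$ for all $j$. If some $\ell_j(x)$ is nonzero, the last sum is positive at $x$. Otherwise $(1-S(x))^2=1$. In both cases $\sum_j|p_j(x)|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N\geq5$, and put $n=\lfloor N/4\rfloor\geq1$ and $r=\frac{18}{N+1}<\pi$. Then $\rho(\mathcal C)\geq2r$. Since $4(n+1)\geq N+1$,
\[
\eta=\frac{\pi}{(n+1)r}\leq\frac{2\pi}{9}<\frac7{10}.
\]
Lemma \ref{lem:lagrange} provides Lagrange polynomials in $\Pi_n$ with $S\leq\frac{100}{51}=2-\frac{2}{51}$. Lemma \ref{lem:cert} turns them into polynomials $p_j\in\Pi_{4n}\subseteq\Pi_N$ satisfying \eqref{eq:cert}, and Theorem \ref{thm:dual} gives the assertion.

If $1\le N\leq4$, the required separation exceeds the diameter $\pi$ of $SO(3)$. Then $M=1$, and Theorem \ref{thm:dual} applies with $p_1=1-h_{x_1}\in\Pi_1$.
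\end{proof}

\begin{remark}\label{rem:33}
Theorem \ref{thm:main} remains true with $33$ in place of $36$. The case $N\leq4$ is unchanged. For $N\geq5$ take the same $n$ and $r=\frac{33}{2(N+1)}$. Then $\eta^2\leq(8\pi/33)^2<\frac7{12}$, so Lemma \ref{lem:lagrange} gives $S\leq\frac{12}5$. Define $p_j\in\Pi_N$ by \eqref{eq:p} with $\varepsilon=\frac1{100}$. As before, $p_j(x_i)=\delta_{ij}$. At a point outside $\mathcal C$ where $S>0$ we have
\[
-\frac1S\leq-\frac5{12}<-\frac{41}{100}\leq2-S-\varepsilon h_{x_j}<2-S\leq\frac1S ,
\]
and hence $\sum_j|p_j|<\sum_j\ell_j^2/S=1$. Where $S=0$, all $p_j$ vanish. So \eqref{eq:cert} holds and Theorem \ref{thm:dual} applies.
\end{remark}

\section{Conclusion and Outlook}\label{sec:concl}
The recovery theorem of \cite{FS} follows from the $L^2$ estimate in Lemma \ref{lem:lagrange} and the identity \eqref{eq:sos}. The vanishing of the gradient of the certificate on $\mathcal C$, which Hermite interpolation has to impose, comes here as a consequence of the global bound.

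Little of the structure of $SO(3)$ was used: translation invariance, the product rule \eqref{eq:prod}, the function \eqref{eq:h}, the spectral estimate \eqref{eq:tail}, and the first Dirichlet eigenvalue of a ball. All of these have counterparts on spheres and tori of any dimension. On the other hand, the construction interpolates with only a quarter of the available degree, and we do not expect the constant of Remark \ref{rem:33} to be sharp.

\begin{thebibliography}{99}

\bibitem{BDF}
T.~Bendory, S.~Dekel, and A.~Feuer.
\newblock Exact recovery of Dirac ensembles from the projection onto spaces of spherical harmonics.
\newblock {\em Constr. Approx.}, 42(2):183--207, 2015.

\bibitem{CF}
E.J. Cand\`es and C.~Fernandez-Granda.
\newblock Towards a mathematical theory of super-resolution.
\newblock {\em Comm. Pure Appl. Math.}, 67(6):906--956, 2014.

\bibitem{CK}
G.S. Chirikjian and A.B. Kyatkin.
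\newblock {\em Engineering Applications of Noncommutative Harmonic Analysis}.
\newblock CRC Press, 2000.

\bibitem{CG}
Y.~de~Castro and F.~Gamboa.
\newblock Exact reconstruction using Beurling minimal extrapolation.
\newblock {\em J. Math. Anal. Appl.}, 395(1):336--354, 2012.

\bibitem{Far}
J.~Faraut.
\newblock {\em Analysis on Lie Groups: An Introduction}.
\newblock Cambridge University Press, 2008.

\bibitem{Fej}
L.~Fej\'er.
\newblock Bestimmung derjenigen Abszissen eines Intervalles, f\"ur welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein m\"oglichst kleines Maximum besitzt.
\newblock {\em Ann. Scuola Norm. Sup. Pisa (2)}, 1:263--276, 1932.

\bibitem{FS}
F.~Filbir and K.~Schr\"oder.
\newblock Exact recovery of discrete measures from Wigner D-moments.
\newblock arXiv:1606.05306, 2016.

\bibitem{FSV}
F.~Filbir, K.~Schr\"oder, and A.~Veselovska.
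\newblock Super-resolution on the two-dimensional unit sphere.
\newblock arXiv:2107.10762, 2021.

\bibitem{Gar}
J.B. Garnett.
\newblock {\em Bounded Analytic Functions}.
\newblock Academic Press, 1981.

\bibitem{GK}
M.~Gr\"af and S.~Kunis.
\newblock Stability results for scattered data interpolation on the rotation group.
\newblock {\em Electron. Trans. Numer. Anal.}, 31:30--39, 2008.

\bibitem{Ing}
A.E. Ingham.
\newblock Some trigonometrical inequalities with applications to the theory of series.
\newblock {\em Math. Z.}, 41:367--379, 1936.

\bibitem{KL}
V.~Komornik and P.~Loreti.
\newblock {\em Fourier Series in Control Theory}.
\newblock Springer, 2005.

\bibitem{KMO}
S.~Kunis, H.M. M\"oller, and U.~von~der Ohe.
\newblock Prony's method on the sphere.
\newblock {\em SMAI J. Comput. Math.}, S5:87--97, 2019.

\bibitem{MP}
J.~Marzo and B.~Pridhnani.
\newblock Sufficient conditions for sampling and interpolation on the sphere.
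\newblock arXiv:1302.6730, 2013.

\bibitem{OU}
A.~Olevskii and A.~Ulanovskii.
\newblock On Ingham-type interpolation in $\R^n$.
\newblock {\em C. R. Math. Acad. Sci. Paris}, 348(13--14):807--810, 2010.

\bibitem{Sch}
K.~Schr\"oder.
\newblock {\em Localized Kernels and Super-Resolution on Special Manifolds}.
\newblock PhD thesis, TU M\"unchen, 2018.

\end{thebibliography}

\end{document}
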